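# On a return times strong law of large numbers for conditional expectations

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\ldots$ be i.i.d. with an arbitrary distribution $\mu$ on $\mathbb R^d$, and let $Y_i=r(X_i)+s(X_i)\varepsilon_i$, where $r$ and $s$ are bounded and measurable. We study the Nadaraya–Watson estimator whose kernel is the indicator of a ball. For window widths $h_n=Cn^{-\delta}$, $0<\delta<1/d$, we prove that almost every realization of the design $(X_i)$ has the following property. For *every* centred stationary ergodic error sequence with a finite first moment, the estimator converges to $r(x)$ with probability 1 at $\mu$-almost every $x$. Neither mixing nor regularity of $\mu$ is assumed, and the null set of designs does not depend on the law of the errors. More generally, for $h_n\searrow0$ and $nh_n^d\nearrow\infty$, we find the necessary and sufficient condition on the widths for each regularly varying moment assumption. For bounded errors the condition is $nh_n^d/\log\log n\to\infty$. In each case the condition is already necessary for independent errors.

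*Keywords:* conditional expectation; ergodic errors; Nadaraya–Watson estimator; return times theorem; strong law of large numbers; universal convergence

## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be independent random vectors with distribution $\mu$ on $\mathbb R^d$. We call this sequence the design. Given responses $Y_i$, the Nadaraya–Watson (NW) estimator of the regression function $r$ is

$$\hat r_n(x)=\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h_n}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\tag{1.1}$$

with $0/0=0$. Throughout, $K$ is the indicator of the closed Euclidean unit ball.

Kozek, Leslie and Schuster (1998) viewed the convergence of $\hat r_n(x)$, with probability 1 (w.p. 1) and for $\mu$ a.e. $x$, as a conditional form of Kolmogorov's strong law, and asked for the minimal assumptions. For i.i.d. pairs and $h_n=Cn^{-\delta}$ they obtained convergence under a first moment, provided that the $\mu$-measures of small balls behave like powers of the radius (their Assumption $\kappa$). For arbitrary $\mu$ they required $\mathrm E|Y|\psi(|Y|)<\infty$, with $\psi$ in a class of functions of at most linear growth, and

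$$\sum_{n}\frac1{n\,\psi(nh_n^d)}<\infty.\tag{1.2}$$

This excludes the first moment. Earlier distribution-free results assumed bounded responses (Devroye 1981; Greblicki *et al.* 1984) or higher moments (Stute 1986). Algoet and Györfi (1999) and Walk (2001; 2008) reached the first moment for modified, recursive and nearest neighbour estimators. All these papers assume independence.

Birkhoff's theorem shows that Kolmogorov's law needs only stationarity and ergodicity. The conditional law cannot be extended so far, since no regression estimator is consistent for all ergodic pairs (Nobel 1999). Yakowitz *et al.* (1999) give a positive result under a Lipschitz condition.

Bourgain's return times theorem (Bourgain 1989, Appendix) suggests a different extension. For a fixed ball of positive measure, it says that almost every design visits the ball at times along which the ergodic theorem holds for all integrable stationary sequences at once. For (1.1) the ball shrinks, and the visits become sparse.

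Ergodic theorems along sparse random times are delicate under a first moment. Suppose that the integers $i$ are selected independently with probabilities $i^{-a}$. Bourgain (1988) treated all $a<1$ in $L^p$, $p>1$, and LaVictoire (2009) treated $a<1/2$ in $L^1$. See Krause and Sun (2025) and Burstein *et al.* (2026) for recent work on this endpoint, and Donoso *et al.* (2025) for an $L^2$ theorem with shrinking targets. For the NW estimator with a design density, the corresponding exponent $d\delta$ can be anywhere in $(0,1)$. For general $\mu$ there need be no exponent at all.

We prove a return times theorem for (1.1), valid at $\mu$ a.e. $x$. For the model $Y_i=r(X_i)+s(X_i)\varepsilon_i$, with $r$ and $s$ bounded and with $h_n$ and $nh_n^d$ monotone, the results are as follows.

- If $h_n=Cn^{-\delta}$, $0<\delta<1/d$, then for every $\mu$ almost every design serves all centred integrable stationary ergodic errors simultaneously (Corollary 1).
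- For non-decreasing, regularly varying $\psi$, the exact condition is that the blocks of (1.2) over which $nh_n^d$ doubles be *bounded*. They need not be summable (Theorem 1).
- For bounded errors the exact condition is $nh_n^d/\log\log n\to\infty$ (Theorem 2).

These conditions are necessary even for independent errors. In this sense serial dependence costs nothing, even when the law of the errors is chosen with knowledge of the whole design.

Two restrictions should be noted. First, the exceptional set of points $x$ may depend on the law of the errors. Example 1 shows that this cannot be avoided in general, and we claim no new ergodic theorem along a single fixed sequence of times. Second, general joint distributions of $(X,Y)$ are covered only under a domination condition (Theorem 3), and not under $\mathrm E|Y|<\infty$ alone.

The results are stated in Section 2 and proved in Section 3. The Appendix (Section 4) lists the standard tools and proves an entropy bound.

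## 2. The main results

We assume throughout that

$$h_n\searrow0,\qquad b_n:=nh_n^d\nearrow\infty,\tag{2.1}$$

where monotonicity need not be strict. Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing and regularly varying at infinity with index $\rho\ge0$, and put $\Phi(t)=t\psi(t)$. The choice $\psi\equiv1$ is allowed.

**Assumption B.** *There is a constant $C$ such that*

$$\sum_{n:\ t\le b_n<2t}\frac1n\le C\psi(t)\qquad\text{for all }t\ge1.\tag{2.2}$$

Consider the model

$$Y_i=r(X_i)+s(X_i)\varepsilon_i,\tag{2.3}$$

where $r$ and $s$ are bounded Borel functions. Let $\mathcal E_\Phi$ be the class of all stationary ergodic sequences $(\varepsilon_i)$ with $\mathrm E\Phi(|\varepsilon_1|)<\infty$ and $\mathrm E\varepsilon_1=0$. Let $\mathcal E_\infty$ be the subclass of bounded sequences.

Given $\mu$, $r$, $s$ and the widths, we call a fixed realization of the design *good for a class $\mathcal E$* if, for every $(\varepsilon_i)\in\mathcal E$,

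$$\lim_{n\to\infty}\hat r_n(x)=r(x)\qquad\text{w.p. 1, for }\mu\text{ a.e. }x.\tag{2.4}$$

In this definition only the errors are random.

**Theorem 1.** *Assume (2.1) and (2.3), and let $\psi$ be as above. The following statements are equivalent.*

(a) *Assumption B holds.*

(b) *For every $\mu$ and all bounded Borel $r$ and $s$, almost every design is good for $\mathcal E_\Phi$.*

(c) *For $\mu$ uniform on $[0,1]^d$, $r=0$ and $s=1$, relation (2.4) holds for every i.i.d. symmetric sequence in $\mathcal E_\Phi$ that is independent of the design.*

When $b_n$ is a multiple of a positive power of $n$, the left-hand side of (2.2) is bounded. We may then take $\psi\equiv1$.

**Corollary 1.** *Let $h_n=Cn^{-\delta}$ with $0<\delta<1/d$. In model (2.3), for every $\mu$, almost every design is good for the class of all stationary ergodic errors with $\mathrm E|\varepsilon_1|<\infty$ and $\mathrm E\varepsilon_1=0$.*

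**Remark 1.** If $b_n=\exp((\log n)^a)$ for large $n$, where $0<a<1$, the exact moment function is $\Phi(t)\asymp t(\log t)^{1/a-1}$. If $b_n=(\log n)^\beta$ for large $n$, where $\beta>0$, then a moment of order $p\ge1$ suffices if and only if $p\ge1+1/\beta$. Condition (1.2) fails at both of these boundaries.

**Theorem 2.** *Assume (2.1) and (2.3). With $\mathcal E_\infty$ in place of $\mathcal E_\Phi$, each of statements (b) and (c) of Theorem 1 is equivalent to*

$$b_n/\log\log n\to\infty.\tag{2.5}$$

The next example shows that Theorems 1 and 2 cannot be proved by treating one point $x$ at a time.

**Example 1.** Let $\mu$ be uniform on $[0,1]^d$, $r=0$, $s=1$ and $b_n=o(\log n)$. Fix $x$ in the open cube. For almost every design there is a sequence in $\mathcal E_\infty$ for which, w.p. 1, $\hat r_n(x)$ does not converge to 0. Thus, for $b_n=\sqrt{\log n}$, almost every point is spoilt by some bounded error sequence, although each such sequence spoils only a null set.

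The additive form (2.3) can be exchanged for continuity.

**Corollary 2.** *Assume (2.1) and Assumption B. For every $\mu$, almost every design has the following property. Let $(Z_i)$ be any stationary ergodic sequence of continuous random functions on $\mathbb R^d$ with $\mathrm E\Phi(\sup_B|Z_1|)<\infty$ for every ball $B$. If $Y_i=Z_i(X_i)$, then (2.4) holds with $r(x)=\mathrm EZ_1(x)$.*

If the null set of designs may depend on the law of the responses, measurability is enough.

**Theorem 3.** *Assume (2.1) and Assumption B. Let $(\xi_i)$ be a stationary ergodic sequence in a standard Borel space, independent of the design. Let $Y_i=\varphi(X_i,\xi_i)$, where $\varphi$ is measurable, $|\varphi(x,\xi)|\le F(\xi)$ and $\mathrm E\Phi(F(\xi_1))<\infty$. Then, for every $\mu$, (2.4) holds with $r(x)=\mathrm E\varphi(x,\xi_1)$.*

**Remark 2.** By the conditional quantile transformation, Theorem 3 covers all i.i.d. pairs with $\int_0^\infty\sup_x\Pr(|Y|>y\mid X=x)\,dy<\infty$, when $h_n=Cn^{-\delta}$ and $0<\delta<1/d$. Assumption $\kappa$ is not needed for such pairs.

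## 3. Proofs of the theorems

We write $\mathrm P_X$ and $\mathrm E_X$ for probability and expectation over the design. Let $B(x,h)$ denote the closed ball, and put

$$\mu_x(h)=\mu(B(x,h)),\qquad\gamma_x(n)=n\mu_x(h_n).$$

Assumption B implies (2.5), because it gives $\log n\le C+C\sum_{1\le2^m\le b_n}\psi(2^m)\le Cb_n^{\rho+1}$. The sufficiency parts of Theorems 1 and 2 therefore rest on the following statement.

**Proposition 1.** *Assume (2.1) and (2.5), and let $g$ be a bounded Borel function. Almost every design has the following property. Let $(f_i)$ be stationary and ergodic. Suppose that $f_1$ is bounded, or that $\mathrm E\Phi(|f_1|)<\infty$ and Assumption B holds. Then, w.p. 1 and for $\mu$ a.e. $x$,*

$$\frac1{\gamma_x(n)}\sum_{i=1}^ng(X_i)f_iI_{B(x,h_n)}(X_i)\to g(x)\mathrm Ef_1.\tag{3.1}$$

*Proof.* By linearity we may assume that $0\le g\le1$ and $f_i\ge0$.

**Discretization.** We use the monotonicity argument of Etemadi (1981), with a grid that depends on $x$. Fix rational numbers $\theta\in(1,2]$ and $c>0$, and put

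$$G=\{x:\gamma_x(n)\ge cb_n\text{ for all }n\}.$$

By (A1) of the Appendix, $\mu(G)\to1$ as $c\to0$. For integers $k,l\ge0$ define

$$J_k=\{n:\theta^k\le n<\theta^{k+1}\},\qquad J_{k,l}(x)=\{n\in J_k:\theta^{-l-1}<\mu_x(h_n)\le\theta^{-l}\},$$

$$D_{k,l}=\{x\in G:J_{k,l}(x)\ne\emptyset\}.$$

We consider only $k\ge k_0$. Here $k_0$ is so large that $\sum_{n\in J_k}1/n$ is bounded away from zero and $b_n\ge\max(1,2/c)$ on $J_k$.

An *index* is a triple $a=(k,l,\pm)$ with $D_{k,l}\neq\emptyset$. To it we attach

$$D=D_{k,l},\qquad p=\theta^{-l},\qquad t=\theta^{k-l},$$

together with a sample size $M$ and balls $B_x$ centred at the points $x\in D$:

- for the sign $+$, $M=\max J_k$ and the radius of $B_x$ is $\max\{h_n:n\in J_{k,l}(x)\}$;
- for the sign $-$, both maxima are replaced by minima.

Then

$$\mu(B_x)\le p,\qquad t\le Mp\le2t,\qquad M\mu(B_x)\ge t/2.$$

Also $t\ge cb_n/2$ for some $n\in J_k$. Hence $t\ge1$, there are at most $2(k+1)$ indices with a given $k$, and

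$$\sum_ak^{-3}<\infty,\qquad t/\log k\to\infty\ \text{ uniformly as }k\to\infty.\tag{3.2}$$

Constants $C,c'>0$ will never depend on the index.

Put $S_a(x)=\sum_{i\le M}g(X_i)f_iI_{B_x}(X_i)$. For $n\in J_{k,l}(x)$, the sum in (3.1) lies between $S_{(k,l,-)}(x)$ and $S_{(k,l,+)}(x)$. For both signs, $\theta^{-2}\le M\mu(B_x)/\gamma_x(n)\le\theta^2$. Since we may let $\theta\to1$ and $c\to0$ through rational values, it suffices to prove that, w.p. 1 and for $\mu$ a.e. $x\in G$,

$$\frac{S_a(x)}{M\mu(B_x)}\to g(x)\mathrm Ef_1\tag{3.3}$$

along the indices with $x\in D$.

We shall use the covering bound

$$\mu\{x\in D:z\in B_x\}\le Cp\qquad\text{for all }z\in\mathbb R^d\tag{3.4}$$

(cf. Kozek *et al.* 1998, Lemma 5). To see it, let $h$ be the smallest width on $J_k$. By (2.1), all widths on $J_k$ lie in $[h,2h]$, so the set in (3.4) lies in $B(z,2h)$. Cover this ball by $C$ sets of diameter at most $h$. Each of them that meets $D$ lies in some $B_x$, and so has measure at most $p$.

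**Time spent at one level.** The expected count $\gamma_x(n)$ need not increase with $n$, and it may stay near one value for a long time. The next lemma shows that this is rare on average over $x$. It takes the place of Assumption $\kappa$.

**Lemma 1.** *Under Assumption B, for every integer $j\ge0$,*

$$\sum_{k\ge\max(j,k_0)}\mu(D_{k,k-j})\le C\psi(\theta^j).$$

*Proof.* Let $t=\theta^j$ and $A_n=\{x\in G:t/2\le\gamma_x(n)\le2t\}$. Then $D_{k,k-j}\subset\bigcup_{n\in J_k}A_n$, and $A_n$ is empty unless $b_n\le2t/c$.

Select balls in stages $n=1,2,\ldots$ as follows. At stage $n$, as long as some $x\in A_n$ is not yet covered, select $B(x,h_n)$ for one such $x$.

The distance between two selected centres exceeds both radii. Seen from a common point of the two balls, the centres therefore make an angle greater than $\pi/3$. Thus the overlap of the selected balls is bounded in terms of $d$.

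A ball selected at stage $n$ has measure at least $t/(2n)$, so every stage terminates. If $B^\nu$ are the selected balls and $n_\nu$ their stages, then

$$\sum_\nu t/n_\nu\le C.\tag{3.5}$$

Each point of $A_n$ lies in some $B^\nu$ with $n_\nu\le n$.

Let $m_k=\max J_k\ge n_\nu$. Cover $B^\nu$ by $C(h_{n_\nu}/h_{m_k})^d$ sets of diameter at most $h_{m_k}$. Any of these sets that meets some $A_n$, $n\in J_k$, has measure at most $2t/n\le4t/m_k$. Consequently

$$\mu\Big(B^\nu\cap\bigcup_{n\in J_k}A_n\Big)\le C\,\frac t{n_\nu}\,\frac{b_{n_\nu}}{b_{m_k}}.$$

On $J_k$ we have $b_{m_k}/2\le b_n\le b_{m_k}$. So only those $k$ with $m_k\ge n_\nu$ and $b_{m_k}\le4t/c$ matter. Summing over them gives

$$\sum_k\frac{b_{n_\nu}}{b_{m_k}}\le C\sum_{n:\ \max(1,b_{n_\nu}/2)\le b_n\le4t/c}\frac{b_{n_\nu}}{nb_n}\le C\psi(4t/c)\sum_{m\ge0}2^{-m}\le C\psi(t).$$

The second inequality applies (2.2) to successive doublings of $b_n$. Now sum over $\nu$ and use (3.5). □

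**Properties of almost every design.** For $x\in D$ put

$$N(x)=\sum_{i\le M}I_{B_x}(X_i),\qquad V_i(x)=g(X_i)I_{B_x}(X_i)-\int_{B_x}g\,d\mu.$$

The $V_i(x)$ are independent and centred, with $|V_i(x)|\le1$ and $\mathrm E_XV_i(x)^2\le p$. Moreover $\mathrm E_Xe^{N(x)}\le e^{4t}$, so $\mathrm P_X(N(x)>6t)\le e^{-2t}$. By (3.2), the Borel–Cantelli lemma and Fubini's theorem, for almost every design and $\mu$ a.e. $x$,

$$N(x)\le6t\quad\text{for all but finitely many indices with }x\in D.\tag{3.6}$$

For $u\in[0,1]^{2M}$ and even $q\ge2$ define

$$Q_q(u)=\frac1M\sum_{\tau=1}^M\int_D\Big(\sum_{i=1}^MV_i(x)u_{\tau+i}\Big)^q\mu(dx).$$

The two averages, over shifts $\tau$ and over points $x$, will allow us to bound $Q_q(u)$ for all $u$ at once. Call an index *wide* if $t>k^8$, and *narrow* otherwise.

For wide indices we use autocorrelations, as in Urban and Zienkiewicz (2007) and LaVictoire (2009). For a single window, this method requires roughly $t>\sqrt M$. After integration over $x$, a power of $\log M$ is enough.

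**Lemma 2.** *For almost every design, all but finitely many wide indices satisfy, for every $u\in[0,1]^{2M}$,*

$$Q_2(u)\le Ct\big(\mu(D)+k^{-3}\big)\frac1M\sum_ju_j^2+Ck^{-3}\Big(\frac tM\sum_ju_j\Big)^2.$$

*Proof.* Work in $L^2(D,\mu)$ and put $R(m)=\sum_{i=1}^{M-m}\langle V_i,V_{i+m}\rangle$, with $R(m)=0$ for $m\ge M$. Extend $u$ by zero and let $\tau$ run over all integers. This gives

$$MQ_2(u)\le\sum_{j,j'}u_ju_{j'}R(|j-j'|)\le R(0)\sum_ju_j^2+\max_{m\ge1}|R(m)|\Big(\sum_ju_j\Big)^2.\tag{3.7}$$

By (3.4), $\|V_i\|^2\le Cp$. Also $\mathrm E_X\|V_i\|^2\le p\mu(D)$. Hoeffding's inequality yields

$$\mathrm P_X\big(R(0)>Mp(\mu(D)+k^{-3})\big)\le\exp(-c'Mk^{-6}).$$

Now let $m\ge1$, and put

$$w(z,z')=g(z)g(z')\,\mu\{x\in D:z,z'\in B_x\}.$$

We have $0\le w\le Cp$ and $\mathrm E_Xw(X_1,X_2)\le p^2$. The variable $\langle V_i,V_{i+m}\rangle$ is obtained by centring $w(X_i,X_{i+m})$ in each argument, which is an orthogonal projection. It is therefore centred and bounded by $Cp$, and its variance is at most $Cp^3$.

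Split $R(m)$ according to the parity of $\lceil i/m\rceil$. Each part is a sum of independent variables, and Bernstein's inequality gives

$$\mathrm P_X\big(|R(m)|>2Mp^2k^{-3}\big)\le4\exp(-c'Mpk^{-6})\le4\exp(-c'k^2).$$

These bounds are summable over $m<M\le\theta^{k+1}$ and over the indices. The Borel–Cantelli lemma and (3.7) complete the proof. □

**Lemma 3.** *For almost every design, all but finitely many narrow indices satisfy*

$$Q_q(u)\le\mathrm E_XQ_q(u)+k^{-3}$$

*for every $u\in[0,1]^{2M}$ and every even $q$ with $2\le q\le k^{1/4}$.*

*Proof.* Let $k$ be large, and put

$$L=k^9,\qquad W(x)=\sum_{i\le M}|V_i(x)|,\qquad\Delta=\int_De^{W-L/2}\,d\mu.$$

Since $W\le N+2t$ and $t\le k^8$, we have $\mathrm E_X\Delta\le\exp(6k^8-k^9/2)\le e^{-2k}$. Hence, for almost every design, $\Delta\le e^{-k}$ with finitely many exceptions. If $W>L$ then $W^q\le e^{W/2}\le e^{W-L/2}$, so

$$\int_DW^qI(W>L)\,d\mu\le\Delta.$$

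Define $\tilde Q_q$ like $Q_q$, with the power $z^q$ replaced by $\min(|z|,L)^q$. Then $\tilde Q_q\le Q_q\le\tilde Q_q+\Delta$. By (3.4), changing one $X_i$ changes $\tilde Q_q(u)$ by at most $CpL^q$. Since $Mp^2\le4k^{16}/M$, inequality (A2) gives, for fixed $u$,

$$\mathrm P_X\big(\tilde Q_q(u)>\mathrm E_XQ_q(u)+k^{-4}\big)\le\exp(-c'Mk^{-24-18q}).\tag{3.8}$$

Let $\mathcal U$ be the set provided by Lemma 4 of the Appendix. Since $\log M\asymp k$ and $q\le k^{1/4}$,

$$\log\#\mathcal U\le M\exp(-c'k^{3/4}),\qquad k^{-24-18q}\ge\exp(-Ck^{1/4}\log k).$$

The bounds (3.8) are therefore summable over $u\in\mathcal U$, over $q$ and over the indices. For almost every design, only finitely many of these events occur.

Finally, in the notation of Lemma 4,

$$Q_q(u)=\sum_{\mathbf i\in\{1,\ldots,M\}^q}\Lambda_u(\mathbf i)\int_DV_{i_1}\cdots V_{i_q}\,d\mu.$$

Replacing $u$ by its representative in $\mathcal U$ changes $Q_q(u)$ by at most

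$$4M^{-1/8}\int_DW^q\,d\mu\le4M^{-1/8}(L^q+1).$$

The same bound holds for the change in $\mathrm E_XQ_q(u)$. Altogether,

$$Q_q(u)\le\mathrm E_XQ_q(u)+k^{-4}+e^{-k}+8M^{-1/8}(L^q+1),$$

which proves the lemma. □

**Proof of (3.3).** Fix a design for which (3.6) and Lemmas 2 and 3 hold. *The sequence $(f_i)$ has played no part in this choice.* Discard the finitely many exceptional indices of the two lemmas. Put

$$\bar f_i=f_iI(f_i\le t),\qquad T_a(x)=\frac1t\sum_{i\le M}V_i(x)\bar f_i.$$

Then

$$\frac{S_a(x)}{M\mu(B_x)}=\frac{\sum_{i\le M}g(X_i)I_{B_x}(X_i)(f_i-\bar f_i)}{M\mu(B_x)}+\frac{t\,T_a(x)}{M\mu(B_x)}+\frac{\int_{B_x}g\,d\mu}{\mu(B_x)}\cdot\frac1M\sum_{i\le M}\bar f_i.\tag{3.9}$$

Since $M\to\infty$ and $t\to\infty$, the last term tends to $g(x)\mathrm Ef_1$, by (A1) and Birkhoff's theorem. It remains to show that the first term eventually vanishes and that $T_a(x)\to0$.

*The case $\mathrm E\Phi(f_1)<\infty$.* If $N(x)\le6t$, the first term of (3.9) is non-zero with probability at most $6t\Pr(f_1>t)$. By Lemma 1,

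$$\sum_a\mu(D)\,t\Pr(f_1>t)\le C\sum_{j\ge0}\theta^j\psi(\theta^j)\Pr(f_1>\theta^j)\le C\,\mathrm E\Phi(f_1).$$

By (3.6) and the Borel–Cantelli lemma, this term eventually vanishes, w.p. 1 and for $\mu$ a.e. $x$.

To treat $T_a$, extend $(f_i)$ to a two-sided stationary sequence. Put $\alpha=\min(\rho/2,1)$, so that $\mathrm Ef_1^{1+\alpha}<\infty$. For $\lambda>0$ define

$$H=\Big\{\sum_{|i|\le m}f_i^{1+\alpha}\le\lambda m\text{ for all }m\ge1\Big\},\qquad H'=\Big\{\sum_{j=1}^{2M}f_j^{1+\alpha}\le2\lambda M\Big\}.$$

Birkhoff's theorem gives $\Pr(H)\to1$ as $\lambda\to\infty$. If the sequence shifted by some $\tau\in\{1,\ldots,M\}$ belongs to $H$, then $H'$ occurs. Stationarity therefore gives

$$\int_D\mathrm E\big[I_HT_a(x)^q\big]\mu(dx)\le\mathrm E\big[I_{H'}Q_q(u)\big],\qquad u_j=\bar f_j/t.\tag{3.10}$$

From now on, constants may also depend on $\lambda$ and on the law of $f_1$.

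For a wide index take $q=2$. On $H'$ we have $(t/M)\sum_ju_j\le2+2\lambda$. Also $t^{-1}\mathrm E\bar f_1^2\le\mathrm Ef_1$. By Lemma 2, the quantity (3.10) is at most

$$C\mu(D)\,t^{-1}\mathrm E\bar f_1^2+Ck^{-3}.\tag{3.11}$$

There are at most $2t^{1/8}$ wide indices with a given $t$. By Lemma 1, their measures $\mu(D)$ sum to at most $C\min(\psi(t),t^{1/8})$. For $y\ge1$,

$$\sum_{j:\ \theta^j\ge y}\theta^{-j}\min\big(\psi(\theta^j),\theta^{j/8}\big)\le C\psi(y)/y.$$

This follows from (A4) if $\rho<1$, and from $y^{1/8}\le C\psi(y)$ if $\rho\ge1$. Thus the sum of (3.11) over wide indices is at most $C+C\,\mathrm E\Phi(f_1)$.

For narrow indices take $q=2$ if $\rho=0$. If $\rho>0$, fix an even $q$ with $q-1>\rho$ and $\alpha q/2>\rho$. By (A3),

$$\mathrm E_XQ_q(u)\le C\mu(D)\Big[p\sum_ju_j^q+\Big(p\sum_ju_j^2\Big)^{q/2}\Big].$$

For $q=2$ the two terms coincide. In general, on $H'$,

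$$p\sum_ju_j^2\le p\sum_ju_j^{1+\alpha}\le4\lambda t^{-\alpha}.$$

By Lemma 3, the quantity (3.10) is therefore, for large $k$, at most

$$C\mu(D)\big[t^{1-q}\mathrm E\bar f_1^q+I(\rho>0)\,t^{-\alpha q/2}\big]+k^{-3}.\tag{3.12}$$

By (A4), $\sum_j\psi(\theta^j)\theta^{-j\alpha q/2}<\infty$ when $\rho>0$. In both cases,

$$\sum_{j:\ \theta^j\ge y}\psi(\theta^j)\theta^{j(1-q)}\le C\psi(y)y^{1-q}\qquad(y\ge1).$$

Lemma 1 now shows that (3.12) is summable, even over all indices.

It follows that $T_a(x)\to0$ a.s. on $H$, for $\mu$ a.e. $x\in G$. Let $\lambda\to\infty$ to finish this case.

*The bounded case.* We may assume that $f_i\le1$. Then $\bar f_i=f_i$, and the first term of (3.9) is zero. For wide indices, stationarity and Lemma 2 give

$$\int_D\mathrm ET_a^2\,d\mu\le C/t+Ck^{-3}\le Ck^{-3}.$$

For narrow indices take $q=2\lceil2\log k\rceil$. By (3.2), $q/t\to0$. Fix $u$ and $\tau$, and put $U=\sum_iV_i(x)u_{\tau+i}$. For $0<\sigma\le1$,

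$$\mathrm E_Xe^{\pm\sigma U}\le e^{2t\sigma^2},\qquad U^q\le\Big(\frac q{e\sigma}\Big)^q\big(e^{\sigma U}+e^{-\sigma U}\big).$$

The choice $\sigma=\sqrt{q/t}$ gives $\mathrm E_XU^q\le2(e\sqrt{qt})^q$. Apply stationarity and Lemma 3 with $u_j=f_j$. For every $\eta>0$ and all large $k$,

$$\int_D\Pr(|T_a|>\eta)\,d\mu\le(\eta t)^{-q}\big[2(e\sqrt{qt})^q+k^{-3}\big]\le2e^{-q}+k^{-3}\le3k^{-3}.$$

By (3.2) and the Borel–Cantelli lemma, $T_a(x)\to0$. This proves Proposition 1. □

*Proof of Theorems 1 and 2.* Apply Proposition 1 with $(g,f_i)$ equal to $(1,1)$, $(r,1)$ and $(s,\varepsilon_i)$. This shows that the stated conditions on the widths imply (b). Fubini's theorem shows that (b) implies (c).

For necessity, take the setting of (c) and fix $x$ in the open cube. Let $v$ be the volume of the unit ball, and put $\beta_k=b_{2^k}$. Let $N_k$ count the $i\le2^k$ with $X_i\in B(x,h_{2^k})$. Call such an $i$ *new* if $i>2^{k-1}$, and let $N_k'$ count the new ones. By Chebyshev's inequality, the events

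$$E_k=\{N_k\le2v\beta_k,\ N_k'\ge v\beta_k/4\}$$

have probabilities tending to 1.

It suffices to find errors, a number $\eta>0$ and constants $\pi_k\ge0$ with $\sum\pi_k=\infty$ such that, for large $k$,

$$\Pr\big(|\hat r_{2^k}(x)|\ge\eta\mid\text{design},\ \varepsilon_1,\ldots,\varepsilon_{2^{k-1}}\big)\ge\pi_kI_{E_k}.\tag{3.13}$$

Indeed, $\sum_{k\le m}\pi_kI_{E_k}/\sum_{k\le m}\pi_k\to1$ in mean, so $\sum\pi_kI_{E_k}=\infty$ a.s. Lévy's conditional Borel–Cantelli lemma then gives $|\hat r_{2^k}(x)|\ge\eta$ infinitely often.

Suppose first that Assumption B fails. Choose large numbers $t_m$, with $t_{m+1}\ge4t_m$, at which the sum in (2.2) is at least $4^m\psi(t_m)$. For $2^{k-1}<n\le2^k$ we have $b_n\le\beta_k\le2b_n$. Hence at least $4^m\psi(t_m)$ values of $k$ satisfy $t_m\le\beta_k<4t_m$.

Let the errors be i.i.d. and symmetric, with

$$\Pr(|\varepsilon_1|=t_m)=2^{-m}/\Phi(t_m),\qquad m\ge1,$$

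and with the remaining mass at zero. Then $\mathrm E\Phi(|\varepsilon_1|)=1$.

For the above values of $k$, on $E_k$, some new error has modulus $t_m$ with probability at least $c'2^{-m}/\psi(t_m)$. For at least one of the two signs of the first such error, the numerator of (1.1) has modulus at least $t_m$. Thus (3.13) holds with $\eta=1/(8v)$ and $\pi_k=c'2^{-m-1}/\psi(t_m)$ for these $k$, and $\pi_k=0$ otherwise. The series $\sum\pi_k$ diverges.

Suppose next that (2.5) fails. Then there are $A>0$ and infinitely many $m$ such that $\beta_k\le A\log m$ for all $k\le m$. Let the errors be independent random signs, and choose $\zeta\in(0,1/2)$ with $4v\zeta^2A\le1/2$. By Stirling's formula, a sum of $N'$ signs is at least $\zeta N'$ with probability at least $\exp(-2\zeta^2N')$, for large $N'$.

By symmetry, (3.13) holds with $\eta=\zeta/8$ and $\pi_k=\exp(-4v\zeta^2\beta_k)$. For infinitely many $m$ we have $\sum_{k\le m}\pi_k\ge\sqrt m$. □

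*Proof of Corollary 2.* Apply Proposition 1, with $g=1$, to $\sup_BZ_i$ and $\inf_BZ_i$ for all balls $B$ with rational centres and radii. For $\mu$ a.e. $x$ in the interior of $B$, all limit points of $\hat r_n(x)$ lie w.p. 1 between $\mathrm E\inf_BZ_1$ and $\mathrm E\sup_BZ_1$. Let $B$ shrink to $x$ and use dominated convergence. □

*Proof of Theorem 3.* We may assume that $\varphi\ge0$. Put $f_i=F(\xi_i)$. In $S_a$, replace $g(X_i)f_i$ by $\varphi(X_i,\xi_i)$. Decompose as in (3.9), truncating on $\{f_i\le t\}$ and centring conditionally on $(\xi_i)$.

The first term is treated as before. For the second, apply (A3) conditionally on $(\xi_i)$. This gives the bound (3.12) for the left-hand side of (3.10) directly, for every index.

The third term is

$$\frac1M\sum_{i\le M}\varphi_{B_x}(\xi_i)I(f_i\le t),\qquad\text{where }\varphi_B(\xi)=\frac1{\mu(B)}\int_B\varphi(z,\xi)\,\mu(dz).$$

By (A1) and Fubini's theorem, for $\mu$ a.e. $x$,

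$$e_m(\xi_1):=\sup_{n\ge m}|\varphi_{B(x,h_n)}(\xi_1)-\varphi(x,\xi_1)|\to0\quad\text{a.s.}$$

Since $e_m\le F$, we also have $\mathrm Ee_m(\xi_1)\to0$. Apply Birkhoff's theorem to $\varphi(x,\xi_i)$, $e_m(\xi_i)$ and $f_iI(f_i>m)$, and let $m\to\infty$. The third term tends to $r(x)$. The denominator of (1.1) is covered by Proposition 1. □

*Proof of the assertion in Example 1.* We use the classical method of Riesz products. Let $\mathcal S_n=\{i\le n:X_i\in B(x,h_n)\}$. Call $n$ *free* if $\mathcal S_n\ne\emptyset$ and

$$\Big|\sum_{i\in\mathcal S_n}e_i\,i\Big|>\sqrt n\qquad\text{for all non-zero }(e_i)\in\{0,\pm1,\pm2\}^{\mathcal S_n}.$$

Given its size $N\ge1$, the set $\mathcal S_n$ is uniformly distributed. So $n$ fails to be free with conditional probability at most $5^N(2\sqrt n+1)/(n-N+1)$. In probability, $N\to\infty$ and $N/\log n\to0$. Hence almost every design has infinitely many free $n$.

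For free $n\ge4$ and any $\omega_0$ on the circle $\mathbb R/\mathbb Z$, consider the density

$$\mathcal F_n(\omega-\omega_0)\prod_{i\in\mathcal S_n}(1+\cos2\pi i\omega),$$

where $\mathcal F_n$ is the Fejér kernel of degree $\lfloor\sqrt n\rfloor-1$. Expanding the product shows that this is a probability density. It gives mean $1/2$ to each $\cos2\pi i\omega$, $i\in\mathcal S_n$, and mean $1-1/\lfloor\sqrt n\rfloor$ to $\cos2\pi(\omega-\omega_0)$. In particular, it concentrates at $\omega_0$ as $n\to\infty$.

Thus every arc contains, for all large free $n$, a point $\omega$ at which the average of $\cos2\pi i\omega$ over $\mathcal S_n$ exceeds $1/4$. By Baire's theorem, some irrational $\omega$ has this property for infinitely many $n$.

Put $\varepsilon_i=\cos2\pi(i\omega+U)$, with $U$ uniform on $[0,1]$. This sequence belongs to $\mathcal E_\infty$. Along a subsequence, $\hat r_n(x)\to A_1\cos2\pi U+A_2\sin2\pi U$ with constants $A_1\ge1/4$ and $A_2$. The limit is non-zero w.p. 1. □

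## 4. Appendix

Besides the inequalities of Hoeffding and Bernstein, we used the following standard results.

**(A1)** (Wheeden and Zygmund 1977, Chapter 10.) For $\mu$ a.e. $x$, $\liminf_{h\to0}\mu_x(h)/h^d>0$. If $g\in L^1(\mu)$, then $\mu_x(h)^{-1}\int_{B(x,h)}g\,d\mu\to g(x)$ as $h\to0$, for $\mu$ a.e. $x$.

**(A2)** (McDiarmid 1989.) Suppose that a function of $m$ independent variables changes by at most $L$ when one argument is changed. Then it exceeds its mean by more than $y>0$ with probability at most $\exp(-2y^2/(mL^2))$.

**(A3)** (Rosenthal 1970.) For independent centred $U_i$ and $q\ge2$,

$$\mathrm E\Big|\sum U_i\Big|^q\le C_q\Big[\sum\mathrm E|U_i|^q+\Big(\sum\mathrm EU_i^2\Big)^{q/2}\Big].$$

**(A4)** (Potter's bound; Bingham *et al.* 1987, Theorem 1.5.6.) For every $\rho'>\rho$ there is a constant $C$ such that $\psi(z)\le C(z/y)^{\rho'}\psi(y)$ whenever $z\ge y\ge1$.

For $u\in[0,1]^{2M}$ and $\mathbf i=(i_1,\ldots,i_q)\in\{1,\ldots,M\}^q$, put

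$$\Lambda_u(\mathbf i)=\frac1M\sum_{\tau=1}^Mu_{\tau+i_1}\cdots u_{\tau+i_q}.$$

The last lemma says that all these correlations together can be described approximately with far fewer than $M$ bits. The subsampling idea in its proof comes from the work of Katz and Trevisan (2000) on locally decodable codes.

**Lemma 4.** *For all large $M$ and all integers $1\le q\le\log M$, there is a set $\mathcal U\subset[0,1]^{2M}$ with*

$$\log\#\mathcal U\le12M^{1-1/(4q)}\log M$$

*such that every $u\in[0,1]^{2M}$ has a representative $u'\in\mathcal U$ satisfying*

$$\max_{\mathbf i}|\Lambda_u(\mathbf i)-\Lambda_{u'}(\mathbf i)|\le4M^{-1/8}.$$

*Proof.* Round the coordinates of $u$ down to multiples of $1/M$, and call the result $\tilde u$. This changes each correlation by at most $q/M$. Let $\sigma=M^{-1/(4q)}$. Form a random vector $z$ by keeping each coordinate of $\tilde u$ independently with probability $\sigma$ and setting the others to zero.

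Let $e(\mathbf i)$ be the number of distinct entries of $\mathbf i$. The variable $\sigma^{-e(\mathbf i)}\Lambda_z(\mathbf i)$ has mean $\Lambda_{\tilde u}(\mathbf i)$. Changing one of the $2M$ choices changes it by at most $q\sigma^{-q}/M=qM^{-3/4}$. By (A2), it deviates from its mean by more than $M^{-1/8}$ with probability at most $2\exp(-M^{1/4}/q^2)$.

For large $M$, the sum of these probabilities over the $M^q$ tuples is less than $1/2$. By Markov's inequality, more than $4\sigma M$ coordinates are kept with probability at most $1/2$. We can therefore assign to each $u$ a vector $z$, with at most $4\sigma M$ non-zero coordinates, such that

$$\max_{\mathbf i}\big|\Lambda_u(\mathbf i)-\sigma^{-e(\mathbf i)}\Lambda_z(\mathbf i)\big|\le2M^{-1/8}.$$

There are at most $(3M^2)^{4\sigma M}$ possible vectors $z$. For each one that occurs, put into $\mathcal U$ one vector $u$ to which it was assigned. □
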